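# The Cost of Unitary Invariance in Matrix Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Stochastic Mirror Descent (SMD) is known to converge exponentially, and mirrors built from singular values have been proposed for matrix completion. We determine how far this rate can be improved under the same assumptions. Consider a $d\times k$ matrix with $p$ observed entries. Every mirror that depends only on singular values needs $\Omega(dk)$ entry reads to approximate a rank-one sign matrix, for every convex loss, batch size and sampling order. For the square loss, the best contraction factor of a smooth mirror of this kind that recovers such matrices is $1-\Theta(1/dk)$ per read. Both bounds are attained. We then give mirrors without this symmetry that satisfy the same assumptions. One contracts by $1-1/(2p)$ per read and reaches any fixed accuracy on bounded rank-$r$ matrices in $O(r(d+k))$ reads, and both orders are optimal. Another needs $O(\log^2 d)$ full-batch steps on problems where every singular-value mirror needs $\Omega(d/\log d)$.

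**Index Terms.** Stochastic Mirror Descent, Lower Bounds, Implicit Bias, Matrix Completion, Unitary Invariance

## I. Introduction

In an overparameterized problem, the mirror of a mirror descent method has two roles. It selects the interpolator that is reached, and it limits the step size with which that interpolator can be approached. A mirror may therefore select a good solution and still be a slow way of finding it.

Akhtiamov, Ghane, Pooladzandi and Hassibi [1] study the matrix iteration
$$\nabla\psi(W_t)=\nabla\psi(W_{t-1})-\eta\nabla\mathcal L_t(W_{t-1}),\qquad W_t\in\mathbb R^{d\times k}. \tag{1}$$
They identify its limit and prove exponential convergence when $\psi-\eta\mathcal L_t$ is convex and $\nabla^2\psi$ is suitably bounded. Their application is matrix completion with Schatten mirrors. Their theorem leaves the mirror, the losses and the batches free, so it is natural to ask what the best choice achieves.

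The implicit bias of vector mirror descent was characterized in [2], [3], and an exponential rate was proved in [4]. Wu and Rebeschini [5] showed that the limit for a singular-value mirror can recover low-rank matrices from nearly $r(d+k)$ entries. For singular value thresholding, Cai, Candès and Shen [6] proved convergence for steps below $2$, but used the heuristic step $1.2\,dk/p$ in experiments.

The closest work to ours is in online learning. Hazan, Kale and Shalev-Shwartz [7] noted that the standard regret bound for Schatten regularizers is vacuous for the first $dk$ rounds. They improved it using von Neumann entropy with a bounded diagonal, and Christiano [8] removed a logarithm using the log-determinant. That observation concerns an upper bound, and does not show that any mirror is slow. Lower bounds for whole families of methods are known for quadratic mirrors [9] and rotation-invariant vector learners [10], but they do not cover nonlinear functions of singular values.

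We prove that all singular-value mirrors are slow under the assumptions of [1]. Rotating a single observed entry produces every unit rank-one direction, so a step that is admissible for one entry must also be small along the signal. We then turn the regularizers of [7], [8] into mirrors that meet all the assumptions of [1]. With single-entry batches, this improves the exponent by a factor of order $dk/p$, which is the largest possible gain.

## II. Notation and Problem Formulation

### A. The problem

Let $d,k\ge2$, $m=\min(d,k)$ and $n=d+k$. We observe a set $\Omega\subset[d]\times[k]$ of $p<dk$ entries. The space of matrices supported on $\Omega$ is $\mathbb R^\Omega$, the projection onto it is $P_\Omega$, and the labels are $b\in\mathbb R^\Omega$.

For a position $e$, we write $W_e$ for the entry and $E_e$ for the matrix unit. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $J$ is the all-ones matrix.

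**Definition 1 (Targets).** The class $\mathcal M_r$ consists of the matrices $M$ of rank at most $r\le m$ with $\|M\|_\infty\le1$. A *rank-one sign matrix* is $S=uv^T$ with $u\in\{\pm1\}^d$ and $v\in\{\pm1\}^k$. It satisfies $\|S\|_{op}=\|S\|_F=\sqrt{dk}$.

### B. Optimization Framework

**Definition 2 (Losses and Reads).** The training loss is $\mathcal L(W)=\frac1p\sum_{e\in\Omega}\ell_e(W_e-b_e)$, and $\mathcal L_t$ is the corresponding average over a batch of $B$ entries. After $t$ steps, (1) has made $N=tB$ *reads*. The *square loss* is $\ell_e(z)=z^2/2$.

Write $Y_t=\nabla\psi(W_t)$ and $D_\psi(U,V)=\psi(U)-\psi(V)-\langle\nabla\psi(V),U-V\rangle$. The iterates stay in
$$\mathcal F=\{W:\nabla\psi(W)-Y_0\in\mathbb R^\Omega\}.$$
Let $W_*=W_*(b)$ minimize $D_\psi(W,W_0)$ subject to $P_\Omega W=b$. By the optimality conditions, $W_*$ is the only interpolator in $\mathcal F$. It does not change if $W_0$ is replaced by another point of $\mathcal F$.

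**Definition 3 (Exponent).** SMD *has exponent* $\rho\in(0,1]$ *at* $b$ if there is $K<\infty$ such that, from every starting point $W\in\mathcal F$ close enough to $W_*$,
$$\mathbb E\|W_t-W_*\|_F^2\le K(1-\rho)^tD_\psi(W_*,W)\qquad\text{for all }t.$$

Since $K$ is arbitrary and the requirement is local, an upper bound on $\rho$ cannot be avoided by enlarging the prefactor.

### C. Mathematical Preliminaries

**Definition 4 (Spectral Mirror).** A mirror is *spectral*, or unitarily invariant, if $\psi(QWR)=\psi(W)$ for all orthogonal $Q,R$. Such a mirror has $\nabla\psi(0)=0$, and we normalize $\psi(0)=0$.

For differentiable, strongly convex $\psi$, the map $\nabla\psi$ is a homeomorphism. Its inverse is $\nabla\psi^*$, where $\psi^*$ is the convex conjugate. We use two further published facts.

**Fact 1** ([11]). If $f$ is even and convex, then $W\mapsto\sum_if(\sigma_i(W))$ is convex. If $\psi$ is spectral, convex and differentiable, then $W$ and $\nabla\psi(W)$ have a common ordered singular value decomposition:
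$$W=\sum_{i\le m}\sigma_iu_iv_i^T,\qquad \nabla\psi(W)=\sum_{i\le m}y_iu_iv_i^T, \tag{2}$$
where $(\sigma_i)$ and $(y_i)$ are nonnegative and nonincreasing.

**Fact 2** ([12]). Every $M\in\mathcal M_r$ can be written as $M_{ij}=\langle a_i,c_j\rangle$ with $\|a_i\|_2^2,\|c_j\|_2^2\le\sqrt r$.

## III. Main Results and Applications

For matrix completion, the hypotheses of [1] take the following form.

**Assumptions.**

1. $\psi$ is differentiable and $\nu$-strongly convex for some $\nu>0$.
2. Each $\ell_e$ is differentiable, nonnegative and $\mu$-strongly convex, with $\ell_e(0)=0$.
3. The batches are i.i.d. across steps, with $\mathbb E\mathcal L_t=\mathcal L$.
4. $\psi-\eta\mathcal L_t$ is convex for every batch.
5. The measurements are linearly independent, which is automatic here.
6. $\nabla^2\psi$ is bounded on $\mathcal B=\{W:D_\psi(W_*,W)\le D_\psi(W_*,W_0)\}$.

Under these assumptions, [1] gives the exponent $\eta\mu/(2pL)$, where $L=\sup_{U\ne V\in\mathcal B}D_\psi(U,V)/\|U-V\|_F^2$. Our first result limits what any analysis can give.

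**Theorem 1 (Ceiling on the Exponent).** *Consider the square loss under assumptions 1–4, with any $\Omega$ and $W_0$, and let $\psi^*$ be $C^2$. Every exponent satisfies $\rho\le2B/p$. If $\psi$ is spectral, then the segment between any two distinct labels $b,b'$ contains a label at which every exponent satisfies*
$$\rho\le\frac{2B}{p}\cdot\frac{\|b-b'\|_F^2}{\|W_*(b)-W_*(b')\|_{op}^2}. \tag{3}$$
*In particular, let $S$ be a rank-one sign matrix. Suppose a spectral mirror achieves $\|W_*(P_\Omega M)-M\|_F\le\|M\|_F/6$ for $M=S$ and $M=S/2$. Then there is $\alpha\in[\frac12,1]$ such that every exponent at $\alpha P_\Omega S$ is at most $8B/(dk)$.*

Thus a spectral mirror is slow to the extent that its limit extrapolates beyond the observed entries.

**Example 1.** The Schatten mirrors of [1] are $\sum_if(\sigma_i(W))$ with $f(x)=|x|^q+\nu x^2$ and $q>1$. Their conjugates are $C^2$, including for $q<2$. Indeed, $f^*$ is $C^2$, we have $\psi^*(Y)=\frac12\operatorname{tr}f^*\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$, and a symmetric $C^2$ function of the eigenvalues is $C^2$ [13].

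The framework of [1] also permits other losses, and these leave the limit unchanged. They do not remove the obstacle.

**Theorem 2 (Any Loss and Any Sampling Order).** *Let $\psi$ be spectral, $W_0=0$ and $\|b\|_\infty\le1$. Suppose assumptions 1, 2 and 4 hold. For every sequence of batches, even one chosen adaptively, the following hold after $N=tB$ reads.*

*(a) If $\|W_*\|_F^2>m$, then*
$$D_\psi(W_*,W_t)\ge\Big(1-\frac{16N}{\|W_*\|_F^2-m}\Big)D_\psi(W_*,W_0).$$

*(b) $\|W_t\|_F^2\le m+8N\|P_\Omega W_t\|_\infty$.*

*(c) Let $M\in\mathcal M_r$ with $r<m$ and $\sigma_r(M)\ge2$. If $\|W_t-M\|_{op}\le\sigma_r(M)/5$, then $N\ge\|M\|_F^2/50$.*

*In particular, relative Frobenius error $1/5$ on a rank-one sign matrix requires at least $dk/50$ reads.*

**Remark 1.** The proof allows $\eta$ and $B$ to vary between steps. It also needs assumption 4 only on a ball about zero, in any unitarily invariant norm, that contains the iterates and $W_*$. Restricting the assumption to such a ball therefore does not help.

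One might suspect that assumption 4 is merely too conservative. Call $\bar\eta>0$ *safe* for $\psi$ if, with step $\bar\eta$, the square loss and a single observed entry, the iterates of (1) converge for every label and initialization. Any step that gives global convergence on all completion problems is safe.

**Theorem 3 (Without Assumption 4).** *Let $\psi$ be spectral and satisfy assumption 1, and let $\bar\eta$ be safe. Run (1) with the square loss, $B=1$ and $0<\eta<\bar\eta$. For all $\Omega$, $b$, $W_0$ and all sequences of entries $e_1,e_2,\dots$,*
$$\|W_t-W_0\|_{op}^2\le\frac{\eta}{\bar\eta-\eta}\sum_{\tau=1}^t(b-W_0)_{e_\tau}^2 .$$

So from $W_0=0$, any step bounded away from a safe one by a fixed factor needs $\Omega(dk)$ reads on a rank-one sign matrix.

The next result shows that the orders in Theorems 1 and 2 are attained.

**Theorem 4 (An Optimal Spectral Mirror).** *Let $\delta\in(0,1]$, $s=\sqrt{dk}$, $\beta=\delta^2p/s$, and*
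$$\psi_\delta(W)=\tfrac12\|W\|_F^2+s\sum_{i\le m}\Big(\sqrt{\sigma_i(W)^2+\beta^2}-\beta\Big).$$
*Use the square loss, $W_0=0$, uniform batches of $B$ distinct entries, and $\eta=B$. Then assumptions 1–6 hold, and SMD has exponent $\delta^2B/(2dk)$ at every label. If in addition*
$$\big\|\tfrac{dk}{p}P_\Omega J-J\big\|_{op}\le\delta\sqrt{dk}, \tag{4}$$
*then $\|W_*(P_\Omega M)-M\|_F^2\le7\delta\|M\|_F^2$ for every $M=\alpha S$ with $\alpha\in[\frac12,1]$ and $S$ a rank-one sign matrix.*

To go faster we must give up the symmetry. Let $\mathcal C$ be the set of positive definite $n\times n$ matrices with unit diagonal, and let $X_{12}$ denote the upper right $d\times k$ block of $X$. Put
$$H_0(X)=-\ln\det X,\qquad H_1(X)=\operatorname{tr}(X\ln X),\qquad\gamma=2\sqrt r,$$
and define
$$\phi_j(W)=\min_{X\in\mathcal C}\Big\{\tfrac12\|W-\gamma X_{12}\|_F^2+\gamma^2H_j(X)\Big\},\qquad j=0,1. \tag{5}$$

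**Theorem 5 (Faster Non-Spectral Mirrors).** *Use the square loss and $W_0=0$. In the error bounds below, $M\in\mathcal M_r$ is fixed, $\Omega$ is a uniformly random set of $p$ entries, $b=P_\Omega M$, and $\mathcal E_t=\|W_t-M\|_F^2/(dk)$.*

*(a) With mirror $\phi_0$, $B=1$ and $\eta=1/2$, assumptions 1–6 hold, and SMD has exponent $1/(2p)$ for every $\Omega$ and $b$. Moreover,*
$$\mathbb E\,\mathcal E_t\le\frac{72\,rn}{p}\quad(t\ge2p\ln p),\qquad \frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E_t\le\frac{24\,rn}{T}\quad(1\le T\le p/2).$$

*(b) Let $\Delta$ be the largest number of observed entries in a row or column. With mirror $\phi_1$, full batches and $\eta=p/(\Delta+1)$, assumptions 1–6 hold, and SMD has exponent $1/(\Delta+1)$ for every $\Omega$ and $b$. At $t=\lceil(\Delta+1)\ln p\rceil$,*
$$\mathbb E\,\mathcal E_t\le\frac{96\,rn\ln n}{p}.$$

**Remark 2.** The use of $H_1$ and $H_0$ with a bounded diagonal is due to [7] and [8], and the second bound in (a) is an online-to-batch argument in their spirit. The quadratic envelope in (5) is what supplies assumption 6, the exponents, and the guarantee for the interpolating limit.

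**Remark 3.** The error in (a) has the optimal order, by a standard construction. Suppose $d\ge k$ and $T\le dk/2$, and put $w=\min(\lfloor k/r\rfloor,\lfloor dk/(2T)\rfloor)$. Fix $r$ disjoint groups of $w$ columns. In each row, fill each group with one independent random sign, and put zeros elsewhere.

This matrix lies in $\mathcal M_r$. Each of its $dr$ blocks is missed by $T$ uniformly distributed reads with probability at least $1/2$. Every estimator therefore has mean squared entry error at least $rw/(2k)\ge\frac1{16}\min(1,rn/T)$.

## IV. Proofs

### A. Descent Inequalities

The two lemmas of this subsection follow the arguments of [1], [3], [4].

**Lemma 1.** *Under assumptions 1, 2 and 4, every matrix $U$ satisfies*
$$D_\psi(U,W_t)\le D_\psi(U,W_{t-1})+\eta\mathcal L_t(U)-\eta D_{\mathcal L_t}(U,W_{t-1}).$$
*In particular, for the square loss and $P_\Omega U=b$,*
$$D_\psi(U,W_t)\le D_\psi(U,W_{t-1})-\eta\mathcal L_t(W_{t-1}). \tag{6}$$

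*Proof.* Expanding the divergences and using (1),
$$\begin{aligned}
D_\psi(U,W_{t-1})-D_\psi(U,W_t)&=D_\psi(W_t,W_{t-1})-\eta\langle\nabla\mathcal L_t(W_{t-1}),U-W_t\rangle\\
&=D_{\psi-\eta\mathcal L_t}(W_t,W_{t-1})+\eta\mathcal L_t(W_t)\\
&\qquad+\eta D_{\mathcal L_t}(U,W_{t-1})-\eta\mathcal L_t(U).
\end{aligned}$$
The first two terms of the last expression are nonnegative. For the square loss and an interpolator $U$, we have $\mathcal L_t(U)=0$ and $D_{\mathcal L_t}(U,W)=\mathcal L_t(W)$. ∎

**Lemma 2.** *For the square loss under assumptions 1–4, if $\nabla^2\psi\preceq\Lambda I$ everywhere, then*
$$\mathbb ED_\psi(W_*,W_t)\le\Big(1-\frac{\eta}{p\Lambda}\Big)^tD_\psi(W_*,W_0).$$
*In particular, SMD has exponent $\eta/(p\Lambda)$.*

*Proof.* The matrix $U=W_{t-1}-P_\Omega(W_{t-1}-W_*)$ interpolates, and $W_*$ minimizes $D_\psi(\cdot,W_{t-1})$ among interpolators. Hence
$$D_\psi(W_*,W_{t-1})\le\tfrac\Lambda2\|U-W_{t-1}\|_F^2=p\Lambda\,\mathcal L(W_{t-1}).$$
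Take conditional expectations in (6) with the interpolator $W_*$, and iterate. Strong convexity gives Definition 3 with $K=2/\nu$. ∎

### B. Consequences of Unitary Invariance

The function $\eta\mathcal L_t$ is a sum of $B$ convex terms $g(W_e)$, where $g(x)=\frac\eta B\ell_e(x-b_e)$. Adding back all but one of them, assumption 4 shows that $\psi(W)-g(W_e)$ is convex for each term.

If $\psi$ is spectral, an orthogonal change of variables shows that $\psi(W)-g(u^TWv)$ is convex for all unit vectors $u,v$. Its gradient is monotone, so
$$\langle\nabla\psi(W)-\nabla\psi(W'),W-W'\rangle\ge\big(g'(x)-g'(x')\big)(x-x'), \tag{7}$$
where $x=u^TWv$ and $x'=u^TW'v$.

The next lemma transfers the curvature of the loss on $[-1,1]$ to singular values of any size.

**Lemma 3.** *Let $\psi$ be spectral and satisfy (7), and put $\kappa=g'(1)-g'(-1)$. In the notation of (2), $y_i\ge\kappa\sigma_i/4$ whenever $i<m$ and $\sigma_i\ge1$. Moreover,*
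$$\langle\nabla\psi(W),W\rangle\ge\tfrac\kappa4\big(\|W\|_F^2-m\big),\qquad\psi(W)\ge\tfrac\kappa8\big(\|W\|_F^2-m\big). \tag{8}$$

*Proof.* Let $\sigma_i\ge1$ and $j\ne i$, and choose $\theta$ with $\sin\theta=1/\sigma_i$. Let $R_\pm$ rotate the plane of $u_i,u_j$ so that $R_\pm u_i=u_i\cos\theta\pm u_j\sin\theta$, and fix its orthogonal complement. Then
$$u_j^TR_\pm Wv_i=\pm1,\qquad\nabla\psi(R_\pm W)=R_\pm\nabla\psi(W),$$
$$(R_+-R_-)^T(R_+-R_-)=4\sin^2\theta\,(u_iu_i^T+u_ju_j^T).$$
Apply (7) to $R_+W$ and $R_-W$ with $u=u_j$ and $v=v_i$. This gives $4\sin^2\theta\,(y_i\sigma_i+y_j\sigma_j)\ge2\kappa$, that is,
$$y_i\sigma_i+y_j\sigma_j\ge\kappa\sigma_i^2/2.$$
For $i<m$ and $j=i+1$, the left side is at most $2y_i\sigma_i$. This proves the first claim.

Next take $j=i+1$ cyclically and sum over the indices with $\sigma_i\ge1$. Each product $y_l\sigma_l$ appears at most twice, so
$$\langle\nabla\psi(W),W\rangle\ge\frac\kappa4\sum_{\sigma_i\ge1}\sigma_i^2 .$$
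This implies the first inequality in (8). Applying it to $aW$ for $0<a\le1$ gives
$$\psi(W)=\int_0^1\langle\nabla\psi(aW),aW\rangle\frac{da}a\ge\frac\kappa4\sum_{\sigma_i\ge1}\sigma_i^2\int_{1/\sigma_i}^1a\,da=\frac\kappa8\sum_{\sigma_i\ge1}(\sigma_i^2-1),$$
which implies the second. ∎

### C. Ceiling on the Exponent

For a label $c$, put $Y_*(c)=\nabla\psi(W_*(c))$. Let $G(c)=P_\Omega\nabla^2\psi^*(Y_*(c))P_\Omega$, viewed as an operator on $\mathbb R^\Omega$, and let $\lambda(c)\ge0$ be its smallest eigenvalue.

**Lemma 4.** *In the setting of Theorem 1, every exponent at $c$ satisfies $\rho\le2\eta\lambda(c)/p$.*

*Proof.* Let $V$ be a unit eigenvector for $\lambda=\lambda(c)$. Start from $W=\nabla\psi^*(Y_*+\epsilon V)\in\mathcal F$, with $\epsilon\downarrow0$. Then
$$D_\psi(W_*,W)=D_{\psi^*}(Y_*+\epsilon V,Y_*)=\lambda\epsilon^2/2+o(\epsilon^2).$$
By assumption 3,
$$\mathbb EY_t=\mathbb EY_{t-1}-\tfrac\eta p\,\mathbb EP_\Omega(W_{t-1}-W_*). \tag{9}$$

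For fixed $t$ there are finitely many batch sequences. Along each, $Y_t-Y_*=O(\epsilon)$ and $P_\Omega(W_t-W_*)=G(Y_t-Y_*)+o(\epsilon)$. Induction in (9) yields
$$\mathbb EP_\Omega(W_t-W_*)=\epsilon\lambda(1-\eta\lambda/p)^tV+o(\epsilon).$$
Jensen's inequality and Definition 3 now give
$$\lambda^2(1-\eta\lambda/p)^{2t}\le K(1-\rho)^t\lambda/2\qquad\text{for all }t.$$
If $\lambda>0$, this forces $1-\rho\ge(1-\eta\lambda/p)^2\ge1-2\eta\lambda/p$.

If $\lambda=0$, then $D_\psi(W_*,W)=o(\epsilon^2)$. Summing (9) and using Definition 3 shows that $\|\mathbb EY_t-Y_*-\epsilon V\|_F=o(\epsilon)$ uniformly in $t$. On the other hand, $W_t$ is bounded by (6) and tends to $W_*$ in mean square, so $\mathbb EY_t\to Y_*$. This is a contradiction, so there is no exponent at $c$. ∎

*Proof of Theorem 1.* For $e\in\Omega$, the function $\psi(W)-\frac\eta{2B}W_e^2$ is convex. Suppose that adding $\epsilon E_e$ to $\nabla\psi(W)$ changes $W_e$ by $z$. Monotonicity gives $\epsilon z\ge\frac\eta Bz^2$. Thus the diagonal entries of $G(c)$ are at most $B/\eta$, and Lemma 4 gives $\rho\le2B/p$.

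Now let $\psi$ be spectral, and put $A=W_*(b)-W_*(b')$. Since $Y_*(b)-Y_*(b')\in\mathbb R^\Omega$, inequality (7) with the top singular vectors of $A$ gives
$$\langle Y_*(b)-Y_*(b'),b-b'\rangle=\langle Y_*(b)-Y_*(b'),A\rangle\ge\tfrac\eta B\|A\|_{op}^2. \tag{10}$$

Set $\lambda_0=B\|b-b'\|_F^2/(\eta\|A\|_{op}^2)$, and suppose that $\lambda(c)>\lambda_0$ on the whole segment. The map $Y\mapsto P_\Omega\nabla\psi^*(Y)$ is a $C^1$ bijection from $Y_0+\mathbb R^\Omega$ to $\mathbb R^\Omega$, with inverse $Y_*(\cdot)$. By the inverse function theorem, $Y_*$ has derivative $G(c)^{-1}$ along the segment. Integrating, the left side of (10) is strictly less than
$$\|b-b'\|_F^2/\lambda_0=\tfrac\eta B\|A\|_{op}^2,$$
a contradiction. Hence $\lambda(c)\le\lambda_0$ somewhere on the segment, and Lemma 4 gives (3).

For the last claim, take $b=P_\Omega S$ and $b'=b/2$. Then $\|b-b'\|_F^2=p/4$ and $\|A\|_{op}\ge(\frac12-\frac16-\frac1{12})\sqrt{dk}=\sqrt{dk}/4$. ∎

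### D. Number of Reads

*Proof of Theorem 2.* Fix a run of $t$ steps. Let $\kappa$ be the largest value of $g'(1)-g'(-1)$ among its $N$ terms $g$. Then $\kappa>0$, and Lemma 3 holds with this $\kappa$.

Each $g$ attains its minimum $0$ in $[-1,1]$. On that interval we therefore have $|g'|\le\kappa$ and $g\le2\kappa$. Summing Lemma 1 for any $U$ with $\|U\|_\infty\le1$ gives
$$2\kappa N\ge D_\psi(U,W_t)-D_\psi(U,0)=D_\psi(0,W_t)-\langle Y_t,U\rangle. \tag{11}$$
This holds pathwise, so we may choose $U=-\operatorname{sign}(Y_t)$. We obtain
$$\|Y_t\|_1\le2\kappa N. \tag{12}$$
Recall also that $Y_t\in\mathbb R^\Omega$.

(a) The equality in (11) holds for every $U$. With $U=W_*$ it gives
$$D_\psi(W_*,W_t)\ge D_\psi(W_*,0)-\langle Y_t,b\rangle\ge D_\psi(W_*,0)-2\kappa N.$$
By (8), $D_\psi(W_*,0)=\psi(W_*)\ge\frac\kappa8(\|W_*\|_F^2-m)$. The claim follows.

(b) By (8) and (12),
$$\tfrac\kappa4\big(\|W_t\|_F^2-m\big)\le\langle Y_t,W_t\rangle\le2\kappa N\|P_\Omega W_t\|_\infty .$$

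(c) Put $\epsilon=\sigma_r(M)/5$, and decompose $W_t$ and $Y_t$ as in (2). Weyl's inequality gives $|\sigma_i-\sigma_i(M)|\le\epsilon$. For $i\le r$ we have $\sigma_i\ge\frac45\sigma_i(M)\ge1$, so
$$y_i\ge\kappa\,\sigma_i(M)/5,\qquad u_i^TMv_i\ge\sigma_i-\epsilon\ge\sigma_i(M)-2\epsilon .$$

The matrix $(u_i^TMv_j)_{r<i,j\le m}$ has rank at most $r$ and operator norm at most $\sigma_{r+1}+\epsilon\le2\epsilon$. Its nuclear norm bounds the sum of the absolute values of its diagonal entries, so $\sum_{i>r}|u_i^TMv_i|\le2r\epsilon$. Since $(y_i)$ is nonincreasing,
$$\langle Y_t,M\rangle\ge\sum_{i\le r}y_i\big(\sigma_i(M)-4\epsilon\big)\ge\frac15\sum_{i\le r}y_i\sigma_i(M)\ge\frac\kappa{25}\|M\|_F^2 .$$
By (12), the left side is at most $2\kappa N$. ∎

*Proof of Theorem 3.* Fix a matrix $Y$ and an entry $e$, and put $w(y)=\nabla\psi^*(Y+yE_e)_e$. With only $e$ observed and label $c$, the iteration with step $\bar\eta$ is $y\mapsto y-\bar\eta(w(y)-c)$. Consider the quotient
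$$Q(y_1,y_2)=\frac{w(y_2)-w(y_1)}{y_2-y_1},$$
which is continuous on the connected set $\{y_1<y_2\}$.

If $Q(y_1,y_2)=2/\bar\eta$, then the label $c=(w(y_1)+w(y_2))/2$ makes the iteration alternate between $y_1$ and $y_2$. If $Q>2/\bar\eta$ everywhere, take $c=w(0)$ and start from $y\ne0$. Then $y$ alternates in sign and grows in absolute value. Both cases contradict safety, so $Q<2/\bar\eta$ everywhere.

Let $F(Y)=D_{\psi^*}(Y,Y_0)\ge0$, so that $\nabla F(Y_t)=W_t-W_0$. The bound on $Q$ and the unitary invariance of $\psi^*$ give
$$F(Y+aZ)\le F(Y)+a\langle\nabla F(Y),Z\rangle+a^2/\bar\eta \tag{13}$$
for all $Y$, all real $a$ and all rank-one $Z$ of unit norm. Minimizing the right side over $a$ and $Z$, and using $F\ge0$, we obtain
$$F(Y_t)\ge\tfrac{\bar\eta}4\|W_t-W_0\|_{op}^2 .$$

At step $\tau$, let $z=(W_{\tau-1}-b)_{e_\tau}$ and $x=(b-W_0)_{e_\tau}$. Then (13) with $a=-\eta z$ and $Z=E_{e_\tau}$ gives
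$$F(Y_\tau)-F(Y_{\tau-1})\le-\eta zx-\eta\Big(1-\frac\eta{\bar\eta}\Big)z^2\le\frac{\eta\bar\eta\,x^2}{4(\bar\eta-\eta)}.$$
Sum over $\tau$ and compare with the lower bound on $F(Y_t)$. ∎

### E. The Optimal Spectral Mirror

*Proof of Theorem 4.* Let $h(x)=\sqrt{x^2+\beta^2}-\beta$, so that $0\le h''\le1/\beta$. The sum $\sum_ih(\sigma_i(W))$ differs from $\operatorname{tr}(W^TW+\beta^2I)^{1/2}$ by a constant, so it is smooth. Fact 1, applied to $h$ and to $x^2/(2\beta)-h$, gives
$$I\preceq\nabla^2\psi_\delta\preceq\Lambda I,\qquad\Lambda=1+\frac{dk}{\delta^2p}.$$
Assumption 4 holds because the entries of a batch are distinct, and the other assumptions are immediate. Lemma 2 gives the exponent $B/(p+dk/\delta^2)\ge\delta^2B/(2dk)$.

Now let $M=\alpha S$. The function $x\mapsto h(\sqrt x)$ is concave and vanishes at $0$, so it is subadditive. Therefore
$$\psi_\delta(W)\ge\tfrac12\|W\|_F^2+s\,h(\|W\|_F),$$
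with equality for rank one. From $\psi_\delta(W_*)\le\psi_\delta(M)$ we get
$$\|W_*\|_F\le\alpha s,\qquad\psi_\delta(W_*)\le\tfrac32\alpha s^2 .$$

Put $Z=\frac{s^2}pP_\Omega S-S$. Up to signs of rows and columns, this is the matrix in (4). Hence $\|Z\|_{op}\le\delta s$, and direct computation gives $\|Z\|_F^2=s^4/p-s^2$.

For $x\ge0$ and $0\le y\le1$, Cauchy–Schwarz gives
$$xy\le\sqrt{x^2+\beta^2}-\beta\sqrt{1-y^2}\le h(x)+\beta y^2 .$$
Apply this with $x=\sigma_i(W_*)$ and $y=\sigma_i(Z)/(\delta s)$. By von Neumann's trace inequality,
$$\langle Z,W_*\rangle\le\delta\,\psi_\delta(W_*)+\frac{\beta\|Z\|_F^2}{\delta s}\le\tfrac32\delta\alpha s^2+\delta s^2\le\tfrac72\delta\alpha s^2 .$$
Since $W_*$ interpolates, $\langle S,W_*\rangle=\alpha s^2-\langle Z,W_*\rangle$. Thus
$$\|W_*-M\|_F^2\le2\alpha^2s^2-2\alpha\langle S,W_*\rangle\le7\delta\alpha^2s^2 .\qquad∎$$

### F. The Non-Spectral Mirrors

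**Lemma 5.** *The functions $\phi_0,\phi_1$ are smooth and nonnegative, and vanish at $0$. They have the following properties.*

*(i) $\nabla^2\phi_j\preceq I$ and $\|\nabla\phi_j(W)\|_F^2\le2\phi_j(W)$.*

*(ii) $\phi_j(W)-W_e^2/4$ is convex for every entry $e$. If a set $\Gamma$ has at most $\Delta$ entries in each row and column, then $\phi_1(W)-\|P_\Gamma W\|_F^2/(2\Delta+2)$ is convex.*

*(iii) For $M\in\mathcal M_r$, we have $\phi_0(M)\le3rn$ and $\phi_1(M)\le4rn\ln n$.*

*Proof.* Every $X\in\mathcal C$ has trace $n$. The inequalities $-\ln x\ge1-x$ and $x\ln x\ge x-1$ then give $H_j\ge0=H_j(I)$. So $\phi_j\ge0=\phi_j(0)$.

The closure of $\mathcal C$ is compact. Near a singular $X$, the function $H_0$ diverges, and at a singular $X$ the function $H_1$ has derivative $-\infty$ in the direction $I-X$. Hence the minimum in (5) is attained in $\mathcal C$. The Hessians of $H_j$, displayed below, are positive definite. The minimizer $X(W)$ is therefore unique, and it is smooth by the implicit function theorem.

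(i) We have $\nabla\phi_j(W)=W-\gamma X(W)_{12}$, which together with $H_j\ge0$ gives the gradient bound. The function $\phi_j(W)-\frac12\|W\|_F^2$ is an infimum of affine functions, so it is concave.

(ii) Let $\Xi$ be symmetric. The columns of $X^{1/2}$ are unit vectors, so
$$\nabla^2H_0(X)[\Xi,\Xi]=\|X^{-1/2}\Xi X^{-1/2}\|_F^2\ge\|\Xi\|_\infty^2 .$$

For $H_1$, let $x_a$ be the eigenvalues of $X$, and let a tilde denote coordinates in its eigenbasis. The divided-difference formula [14] and the inequality between the logarithmic and arithmetic means give
$$\nabla^2H_1(X)[\Xi,\Xi]=\sum_{a,c}\frac{\ln x_a-\ln x_c}{x_a-x_c}\tilde\Xi_{ac}^2\ge\sum_{a,c}\frac{2\,\tilde\Xi_{ac}^2}{x_a+x_c}.$$
Here the quotient is $1/x_a$ when $x_a=x_c$.

Let $A$ be the symmetric matrix with $A_{12}=P_\Gamma\Xi_{12}$ and zero diagonal blocks. By Cauchy–Schwarz,
$$\|A\|_F^4=\langle A,\Xi\rangle^2\le\nabla^2H_1(X)[\Xi,\Xi]\cdot\operatorname{tr}(AXA).$$
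Each column $z$ of $A$ has at most $\Delta$ nonzero entries, and $\|X\|_\infty\le1$. So $z^TXz\le\|z\|_1^2\le\Delta\|z\|_2^2$, and $\operatorname{tr}(AXA)\le\Delta\|A\|_F^2$. We conclude that
$$\nabla^2H_j(X)[\Xi,\Xi]\ge\|P_\Gamma\Xi_{12}\|_F^2/\Delta .$$
This holds for $j=1$ and every $\Gamma$ as in the statement, and for $j=0$ with $\Gamma=\{e\}$ and $\Delta=1$.

In either case, the second derivative of the objective in (5) along a joint direction $(V,\Xi)$ is at least
$$\sum_{e\in\Gamma}\Big[(V_e-\xi_e)^2+\frac{\xi_e^2}\Delta\Big]\ge\frac{\|P_\Gamma V\|_F^2}{\Delta+1},\qquad\xi=\gamma\,\Xi_{12}.$$
The objective minus $\|P_\Gamma W\|_F^2/(2\Delta+2)$ is thus jointly convex in $(W,X)$. Minimizing over $X$ preserves convexity.

(iii) Take the Gram matrix of the $n$ vectors in Fact 2, divide it by $\sqrt r$, and raise its diagonal entries to $1$. The result $R$ is positive semidefinite, with $R_{12}=M/\sqrt r$. Then $X=(I+R)/2$ lies in $\mathcal C$ and satisfies $\gamma X_{12}=M$. Its eigenvalues lie in $[\frac12,n]$, so $H_0(X)\le n\ln2$ and $H_1(X)\le n\ln n$. Multiply by $\gamma^2=4r$. ∎

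Part (ii) implies
$$D_{\phi_j}(U,V)\ge\tfrac14\|U-V\|_\infty^2\ge\frac{\|U-V\|_F^2}{4dk}. \tag{14}$$
We control the limit with a leave-one-out argument of the kind used for kernel methods [15].

**Lemma 6.** *For the mirror $\phi_j$, $W_0=0$, a fixed matrix $M$ and a uniformly random $\Omega$ of size $p$,*
$$\mathbb E\|W_*(P_\Omega M)-M\|_F^2\le\frac{8\,dk\,\phi_j(M)}p .$$

*Proof.* Let $\Omega'$ have $p+1$ entries, let $W'$ be its limit, and put $Y'=\nabla\phi_j(W')$. For $e\in\Omega'$, define $W^e$ and $Y^e$ in the same way from $\Omega'\setminus\{e\}$.

The matrix $Y'-Y^e$ is supported on $\Omega'$, and its entry at $e$ is $Y'_e$. The matrix $W'-W^e$ vanishes on $\Omega'\setminus\{e\}$. Adding (14) for the two orders of $W'$ and $W^e$ gives
$$Y'_e\,(M-W^e)_e=\langle Y'-Y^e,W'-W^e\rangle\ge\tfrac12(M-W^e)_e^2 .$$
So $|(M-W^e)_e|\le2|Y'_e|$, and Lemma 5(i) yields
$$\sum_{e\in\Omega'}(M-W^e)_e^2\le4\|Y'\|_F^2\le8\phi_j(W')\le8\phi_j(M).$$

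Choose $\Omega'$ uniformly, and then choose $e$ uniformly in $\Omega'$. Then $\Omega'\setminus\{e\}$ is distributed as $\Omega$, and $e$ is uniform in its complement. The expected squared error on an unobserved entry is therefore at most $8\phi_j(M)/(p+1)$. The error on observed entries is zero. ∎

*Proof of Theorem 5.* Assumption 1 follows from (14), assumption 4 from Lemma 5(ii), and assumption 6 from Lemma 5(i). The others are immediate. Lemma 2 with $\Lambda=1$ gives both exponents.

Since $D_{\phi_j}(W_*,0)\le\phi_j(M)$, Lemma 2 also shows that, conditionally on $\Omega$, the expected divergence $D_{\phi_j}(W_*,W_t)$ is at most $\phi_j(M)/p$ at the stated times. By Lemma 6 and (14),
$$\mathbb E\,\mathcal E_t\le2\cdot\frac{8\phi_j(M)}p+2\cdot\frac{4\phi_j(M)}p=\frac{24\,\phi_j(M)}p .$$
Lemma 5(iii) now gives (b) and the first bound in (a).

For the second bound in (a), let $e_t$ be the entry read at step $t$. Summing (6) with $U=M$ gives
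$$\sum_{t=1}^T(W_{t-1}-M)_{e_t}^2\le4\phi_0(M)\le12rn .$$
Condition on $e_1,\dots,e_{t-1}$, which determine $W_{t-1}$ and contain $v\le p/2$ distinct entries. The set $\Omega$ is then uniform among the sets of size $p$ containing them. So $e_t$ equals each visited entry with probability $1/p$, and each other entry with probability $(1-v/p)/(dk-v)$. Both probabilities are at least $1/(2dk)$. Hence $\mathbb E(W_{t-1}-M)_{e_t}^2\ge\frac12\mathbb E\,\mathcal E_{t-1}$, and the bound follows. ∎

## V. A Worked Comparison

Let the target be an unknown rank-one sign matrix $S$. Let $\Omega$ be uniformly random with $p\ge Cn\ln n$, where $C$ is a large absolute constant. We ask for relative Frobenius error $1/6$ with probability at least $0.9$, starting from zero and under assumptions 1–6.

The matrix Bernstein inequality, which also holds for sampling without replacement [16], gives with probability at least $0.99$
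$$\big\|P_\Omega J-\tfrac p{dk}J\big\|_{op}=O\big(\sqrt{p\ln n/m}+\ln n\big).$$
For large $C$ this implies (4) with $\delta=10^{-3}$, so the limit in Theorem 4 has relative error below $1/10$. Lemma 2 gives
$$\mathbb E\|W_t-W_*\|_F^2\le3dk\Big(1-\frac{\delta^2B}{2dk}\Big)^t,$$
so that mirror needs only $O(dk)$ reads. When $d=k$ and $p=\lceil Cn\ln n\rceil$, a Chernoff bound gives $\Delta=O(\ln d)$ with high probability. Markov's inequality and the results of Section III then give the following orders.

| | Best spectral mirror | Best mirror |
|---|---|---|
| Exponent, $B=1$ | $\Theta(1/dk)$ | $\Theta(1/p)$ |
| Reads until an accurate iterate | $\Theta(dk)$ | $\Theta(d+k)$ |
| Full-batch steps, $d=k$, $p=\lceil Cn\ln n\rceil$ | $\Theta(d/\ln d)$ | $O(\ln^2d)$ |

The first row concerns the square loss and mirrors with $C^2$ conjugate that recover $S$ and $S/2$. It reports the worst exponent over the targets $\alpha S$ with $\alpha\in[\frac12,1]$.

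## VI. Conclusion

Under the assumptions of [1], a spectral mirror can complete a rank-one sign matrix from few observations, but it must make a number of reads comparable to the size of the whole matrix. Changing the loss, the batch size or the sampling order does not avoid this. The same assumptions admit non-spectral mirrors for which both the exponent and the number of reads have the optimal order.

These comparisons count reads and mirror steps, not arithmetic operations. A step with (5) solves a convex program over correlation matrices, and the mirror uses a bound on the rank. The lower bounds also leave room for spectral methods that give up global convergence, such as the large-step heuristic of [6]. It remains open whether the rates of Theorem 5 can be achieved by a mirror whose step is as cheap as a partial singular value decomposition.
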